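\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\def\QED{\hspace*{\fill}\mbox{\rule[0pt]{0.7em}{0.7em}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RR}{\mathbb{R}}

\title{\bf The Exact Exponent of the Communication--Sample Tradeoff in Distributed Value Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed gradient temporal difference algorithms exchange $O(p)$ numbers, but their sample complexity depends on the conditioning of the $p$ features. Least squares methods are insensitive to conditioning, but exchange $p^2$ numbers. We determine what can be achieved in between. Each agent observes one off-policy transition, receives at most two messages, and sends one message of $W$ words along a tree. For word lengths that are polynomial in $p$ and at least $p^3$, we prove that the number of transitions necessary and sufficient for learning the value function approximation is $\exp\tilde\Theta((p^2/W)^{1/3})$, over the whole range from linear to quadratic messages. The upper bound is attained by a preconditioned gradient temporal difference algorithm that partitions the features by dimension and by scale simultaneously. The lower bound covers every tree and arbitrary local computation. The algorithm also runs on a single processor, where $O(p)$ words of working memory and $\exp\tilde O(\sqrt p)$ transitions suffice even for exponentially large condition numbers. Consequences for consensus schemes and for network design are given.
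\end{abstract}

\section{Introduction}

A network of agents can collect far more data than any of its members, but it can use these data only through the messages that the agents exchange. \emph{Consensus iterations} and \emph{aggregation along a tree} \cite{ttw,merge} are the standard ways of combining local observations with short messages. A basic question is how many additional observations short messages cost.

In \emph{reinforcement learning} this question separates the two main methods for linear approximation of the value function with $p$ features. \emph{Least squares temporal difference} learning (LSTD) \cite{bb} accumulates a $p\times p$ matrix, and its accuracy does not depend on the basis chosen in the feature space. \emph{Gradient temporal difference} algorithms such as GTD2 \cite{sutton} keep a few $p$-vectors, and slow down when the features are ill conditioned.

Multi-agent work has concentrated on the second family. Stankovi\'c, Beko and Stankovi\'c \cite{sbs}, extending \cite{macua}, combined it with consensus, proved weak convergence, and described the benefit of collaboration as a reduction of variance. Later results include linear speedup in the number of agents \cite{khod}, learning with quantized messages \cite{maity}, and convergence of the single-agent recursions without projection \cite{lcz,mahadevan}. These results concern particular recursions. They do not say what the best use of a message of given length is.

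Lower bounds for arbitrary algorithms have been studied mainly under memory constraints. Raz \cite{raz} proved that learning parities takes quadratic memory or exponentially many samples. For isotropic Gaussian regression to accuracy $\epsilon$ with subquadratic memory, Sharan, Sidford and Valiant \cite{ssv} proved a bound of order $p\log\log(1/\epsilon)$, since improved to $p\log(1/\epsilon)$ \cite{openai}. They also raised the problem of ill conditioned data. Much larger bounds hold for feasibility problems \cite{blanchard,yb}, where an oracle decides what to reveal. On the algorithmic side, recursion over scales is used in \cite{bsls}, and recursion over blocks of coordinates in \cite{bzj}.

In this paper we prove \emph{matching upper and lower bounds} for value function approximation with messages of $W$ words. The optimal number of transitions is
\[
\exp\tilde\Theta\big((p^2/W)^{1/3}\big),
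\]
where the tilde hides one factor of the logarithm of the word length $b$. In particular, messages of the size used in \cite{sbs} lead to $\exp\tilde\Theta(p^{1/3})$. The cube root has a simple origin. The spectrum of the feature covariance can be cut into $O(L)$ parts, each spanning about $p/L$ dimensions and $b/L$ binary orders of magnitude. A preconditioner for one part occupies $(p/L)^2(b/L)$ bits, or $p^2/L^3$ words. We show that each part can be handled at a polynomial factor in the number of transitions, and that a constant factor per part is unavoidable when the messages are somewhat shorter than such a preconditioner.

Section~2 gives the model and the algorithms. Section~3 contains the preliminary results, followed by the proofs of the two bounds. Section~4 discusses consensus schemes, network design and the limits of the results.

\section{Distributed Preconditioned Temporal Difference Algorithms}

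\subsection{Problem Formulation}

Consider a finite Markov decision process with a target policy, a discount factor $\gamma\in[0,1)$ and features $\phi(s)\in[-1,1]^p$. Each of $N$ agents acts on its own copy of the process, under a behavior policy drawn at random from a fixed family. It observes one stationary transition $s\to s'$ through $(\phi,\phi',r,\rho)$, where $\phi=\phi(s)$, $\phi'=\phi(s')$, $r$ is the reward and $\rho$ is the importance sampling ratio. These observations are independent and identically distributed, and their law is unknown. Put
\[
H=E\{\phi\phi^T\},\qquad G=E\{\rho\phi(\gamma\phi'-\phi)^T\},\qquad h=E\{\rho r\phi\}.
\]
The agents want the solution $\theta^*$ of $G\theta+h=0$. This is the convergence point of the algorithm D2-GTD2(0) of \cite{sbs} with the corresponding weights.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_{op}$ for the operator norm. Let $\|u\|^2=u^THu$ and $\|v\|_*^2=v^TH^{-1}v$, so that $\|\theta-\theta^*\|$ is the root mean square error in the value function. A \emph{word} has $b\ge p$ bits. The letters $c,C$ denote positive absolute constants, and $p$ is larger than an absolute constant.

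(A1) All observed numbers are multiples of $2^{-b}$, and $H\succeq2^{-b}I$.

(A2) $|r|\le1$, $0\le\rho\le b$, and $\|\phi(s)\|_*^2\le b$ for all $s$. The singular values of $H^{-1/2}GH^{-1/2}$ are at least $1/b$.

(A3) (\emph{Information structure}) The agents are the nodes of a rooted tree in which each node has at most two children. Each agent sends one message of $W$ words to its parent. The message is any measurable function of the agent's observation, its children's messages, and shared or private randomness. The estimate $\hat\theta$ is decoded from the message of the root.

A \emph{protocol} consists of a tree and the agents' rules. Let $N^*(p,b,W)$ be the least $N$ for which some protocol achieves $\|\hat\theta-\theta^*\|\le1/4$ with probability at least $2/3$ on every problem satisfying (A1) and (A2).

\begin{remark}
Assumption (A2) is invariant under changes of the feature basis. It ensures that LSTD, which fits (A3) with $W=O(p^2)$, needs only $b^{O(1)}$ transitions. Under (A1), an observation and an accurate solution each occupy $O(p)$ words. When the tree is a path, (A3) describes a single learner with $W$ words of memory.
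\end{remark}

\subsection{Definition of the Algorithms}

Fix an integer $1\le L\le\sqrt p$. A \emph{Gaussian} matrix has independent standard normal entries. The agents share a $p\times p$ Gaussian matrix $Q$, rounded to $b$ fractional bits. They replace $\phi$ by $Q\phi$, and multiply the final estimate by $Q^T$. In describing and analyzing the algorithms, we let $\phi,H,G,h$ refer to the new features.

A \emph{partition} divides the coordinates into $q\le2L$ consecutive blocks of size at most $\lceil p/L\rceil$. Write $v_j$ for block $j$ of $v$, padded with zeros when necessary. Let $\Pi_j$ be the $\|\cdot\|$-orthogonal projection onto the vectors supported on the first $j$ blocks. Then $\Pi_j^T$ is a $\|\cdot\|_*$-orthogonal projection, whose kernel consists of the vectors vanishing on these blocks. Define the Schur complement $S_j$ by $x^TS_jx=\|(I-\Pi_{j-1})x\|^2$ for $x$ supported on block $j$. Summing the projections $\Pi_j-\Pi_{j-1}$ gives
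\begin{equation}\label{ldl}
H^{-1}v=\sum_{j=1}^q(I-\Pi_{j-1})S_j^{-1}[(I-\Pi_{j-1}^T)v]_j.
\end{equation}

We approximate $I-\Pi_j^T$ by a procedure $\Red_j$, $I-\Pi_j$ by a procedure $\Ext_j$, and $S_j$ by a matrix $P_j$. The procedures overwrite their arguments, and $\Red_0,\Ext_0$ do nothing. Each occurrence of $\hat H$, $\hat G$ or $\hat h$ is an average over a fresh batch of $n_0$ observations. A product such as $\hat Hu$ is accumulated one observation at a time.

\begin{itemize}
\item $\Sub_j(v,u)$: run $\Ext_{j-1}(u)$; set $v\leftarrow v-\hat Hu$; erase the first $j-1$ blocks of $u$; run $\Red_{j-1}(v)$.
\item $\Red_j(v)$: run $\Red_{j-1}(v)$; repeat $b^2$ times $\{u\leftarrow P_j^{-1}v_j$; $\Sub_j(v,u)\}$; erase $v_j$.
\item $\Ext_j(u)$: erase the first $j$ blocks of $u$; repeat $b^2$ times $\{v\leftarrow0$; $\Sub_j(v,u)$; $u_j\leftarrow u_j+P_j^{-1}v_j\}$; run $\Ext_{j-1}(u)$. Only the first $j$ blocks of this $v$ are stored.
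\item $P_j$ is the average of $xx^T$, where $x=[\Red_{j-1}(\phi)]_j$, over a fresh batch of features.
\end{itemize}
Let $\Solve(v)$ be the right side of (\ref{ldl}) with these approximations. Starting from $\theta=0$, perform $b^7$ steps of the preconditioned GTD2 recursion
\begin{equation}\label{gtd}
w=\Solve(\hat G\theta+\hat h),\qquad\theta\leftarrow\theta-(4b^4)^{-1}\Solve(\hat G^Tw).
\end{equation}

Vector entries are floating point numbers with $Cb$ bits. The partial sums of $P_j$ have one common exponent and only $\tau+C\log b$ bits per entry, where $\tau=\lceil2b/L+13\log_2p\rceil$. A partition \emph{passes} if $\lambda_{\min}(P_j)\ge2^{-\tau-1}|P_j|_{op}$ in one trial computation of each $P_j$. The algorithm runs on all partitions in turn and keeps the result of the first that passes. An undefined operation returns an arbitrary value.

There are two versions. In \emph{Tree-GTD2}, each use of $P_j$ is served by a fresh subtree that computes it. In \emph{Path-GTD2}, the matrices $P_1,\dots,P_q$ are computed once, in this order, and carried in the messages. In both, the schedule is independent of the data.

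\section{Complexity Analysis}

\subsection{Preliminaries}

\subsubsection{Properties of the Elimination Procedures}

\begin{lemma}\label{partition}
With probability $1-o(1)$ over $Q$, both $|H|_{op}$ and $|H^{-1}|_{op}$ are at most $2^{2b}$, and there is a partition in which every $S_j$ has condition number at most $2^\tau$.
\end{lemma}

{\bf Proof:} Let the original covariance have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, which lie in $[2^{-b},p]$, and orthogonal eigenvector matrix $O$. An $i\times i$ Gaussian matrix has a singular value below $x$ with probability at most $2.35x\sqrt i$ \cite{sst}. Hence, with probability $1-o(1)$, $|Q|_{op}\le p$ and all leading square submatrices of $QO$ have singular values at least $p^{-2}$. The first claim follows.

Suppose block $j$ consists of coordinates $i+1,\dots,i'$. The leading $i'\times i'$ submatrix of $H$ is at least $p^{-4}\lambda_{i'}I$, and so is its Schur complement $S_j$. A vector $x$ on block $j$ can be completed on the first $i$ coordinates to a vector $u$ such that the first $i$ entries of $(QO)^Tu$ vanish and $|u|^2\le(1+p^6)|x|^2$. Thus $S_j\preceq2p^8\lambda_{i+1}I$.

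Divide $[2^{-b},2^b]$ into $L$ intervals of ratio $2^{2b/L}$. Cut the coordinates at the multiples of $\lceil p/L\rceil$, and also wherever $\lambda_i$ enters a new interval. This gives at most $2L$ blocks, each with $\lambda_{i+1}/\lambda_{i'}\le2^{2b/L}$. \QED

Let $\eta=b^{-C}$ with $C$ large. Call a batch \emph{accurate} if
\[
|H^{-1/2}(\hat H-H)H^{-1/2}|\le\eta,\quad|H^{-1/2}(\hat G-G)H^{-1/2}|\le\eta,\quad\|\hat h-h\|_*\le\eta.
\]
We shall take $n_0=b^{O(1)}$. Each level of the recursion then multiplies the number of operations by $b^{O(1)}$, and there are at most $p^{2L}$ partitions. The total is therefore $b^{O(L)}\le2^b$.

\begin{lemma}\label{elim}
Let $Q$ be as in Lemma~\ref{partition}, let all batches be accurate, and let $S_1,\dots,S_j$ have condition numbers at most $2^{\tau+2}$. Put $\eta_j=60j\eta$.

a) $\Red_j(v)$ vanishes on the first $j$ blocks. Apart from rounding in later blocks, $\|\Red_j(v)-(I-\Pi_j^T)v\|_*\le\eta_j\|\Pi_j^Tv\|_*$.

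b) $\Ext_j(u)-(I-\Pi_j)u$ is supported on the first $j$ blocks and has norm at most $\eta_j\|(I-\Pi_j)u\|$.

c) If $j<q$, every computed $P_{j+1}$ is within $\eta2^{-\tau-2}|S_{j+1}|_{op}$, in operator norm, of a matrix between $(1-b^2\eta)S_{j+1}$ and $(1+b^2\eta)S_{j+1}$.
\end{lemma}

{\bf Proof:} First, a) implies c). For the exact residuals $[(I-\Pi_j^T)\phi]_{j+1}$, the batch second moment lies between $(1\pm\eta)S_{j+1}$. The computed residuals differ from them by at most $(\eta_j+\eta)\sqrt b$ in the norm defined by $S_{j+1}^{-1}$. The triangle inequality gives the matrix in c), and the precision $\tau+C\log b$ gives the rounding bound.

Statements a) and b) are trivial for $j=0$. Assume the lemma for $j-1$, so that $\frac34S_j\preceq P_j\preceq\frac54S_j$. We leave the new rounding errors to the end.

Consider $\Sub_j(v,u)$, where $v$ vanishes on the first $j-1$ blocks, and put $u^\circ=(I-\Pi_{j-1})u$. The call to $\Ext_{j-1}$ returns $u^\circ+e$. We have $\hat H(u^\circ+e)=Hu^\circ+He+f_0$ with $\|f_0\|_*\le2\eta\|u^\circ\|$. The projection $\Pi_{j-1}^T$ annihilates $v-Hu^\circ$ and fixes $He$. So $\Red_{j-1}$ removes $He$, with an error of at most $\eta_{j-1}(\eta_{j-1}+2\eta)\|u^\circ\|$. Since $\eta_{j-1}^2\le\eta$, the effect is
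\begin{equation}\label{sub}
v\leftarrow v-Hu^\circ+f,\qquad\|f\|_*\le6\eta\|u^\circ\|.
\end{equation}

In the loop of $\Red_j$, let $a=\|\Pi_j^Tv\|_*=|S_j^{-1/2}v_j|$. Then $a/2\le\|u^\circ\|\le2a$ and $[Hu^\circ]_j=S_jP_j^{-1}v_j$. By (\ref{sub}), one iteration replaces $a$ by at most $(1/3+12\eta)a\le a/2$, and changes $(I-\Pi_j^T)v$ by at most $12\eta a$. At the start of the loop, $a$ is at most twice the value $a_0$ of $\|\Pi_j^Tv\|_*$ for the input. The initial call contributes an error of at most $\eta_{j-1}a_0$, the loop at most $48\eta a_0$, and the final erasure at most $2^{O(b)-b^2}a_0$. This proves a).

In the loop of $\Ext_j$, the vector $u^*=(I-\Pi_j)u$ does not change. Let $x=u_j-u_j^*$ and $a=|S_j^{1/2}x|=\|u^\circ-u^*\|$. Since $[Hu^\circ]_j=S_jx$, one iteration replaces $a$ by at most $a/3+12\eta(a+\|u^*\|)$. Initially $a\le2^{O(b)}\|u^*\|$, so finally $a\le30\eta\|u^*\|$. The last call adds an error of at most $\eta_{j-1}(a+\|u^*\|)$. This proves b).

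Rounding in block $j$ does not influence the increments generated inside $\Red_{j-1}$, so it can be accounted for at level $j$. In each estimate above, the numbers rounded at that level are at most $2^{O(b)}$ times the norm against which the error is measured. Indeed, there are at most $2^b$ increments, their size grows by at most a constant factor per nested level, and $H^{\pm1}$ have norms $2^{O(b)}$. With sufficiently long $O(b)$-bit mantissas, rounding adds at most $\eta/10$ times that norm. The stated constants leave room for this. \QED

\subsubsection{Kernels of Small Rank}

The remaining preliminaries serve the lower bound. They make precise the statement that a group of agents uses its data matrix only through a few linear combinations of rows and columns.

Fix an even integer $R\ge2$, and put $k=32R$ and $m=32k$. A \emph{frame} is a matrix with orthonormal columns. Call a finite signed measure $\nu$ on $\RR^{k\times k}$ \emph{null} if its Fourier transform vanishes on all matrices of rank at most $R$. Write
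\[
[\nu]=\int(1+|M|)^{k^2+1}\,d|\nu|(M).
\]
Let $J_1,J_2$ be orthogonal projections whose coranks sum to at most $R$. Every matrix $\Xi-J_1\Xi J_2$ has rank at most $R$. Hence, for null $\nu$ and bounded measurable $f$,
\begin{equation}\label{null}
\int f(M-J_1MJ_2)\,d\nu(M)=0.
\end{equation}

A \emph{kernel} is a finite row-stochastic matrix, and $\|\cdot\|_\infty$ is the largest absolute row sum. For a random kernel-valued function $F$ on $\RR^{d\times T}$, define its \emph{defect}
\[
\delta(F)=\sup E\Big\|\int F(X_0+UMV^T)\,d\nu(M)\Big\|_\infty.
\]
The supremum is over deterministic $X_0$, frames $U\in\RR^{d\times k}$ and $V\in\RR^{T\times k}$, and null $\nu$ with $[\nu]\le1$. By (\ref{null}), a function of at most $R$ fixed columns has defect zero.

The next lemma replaces a Gaussian matrix by a signed mixture of matrices of low rank. It uses the classical inversion of the G{\aa}rding--Gindikin integral (see \cite{rubin}).

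\begin{lemma}\label{lowrank}
Let $m+d\le p$ and let $T\ge2p^2$ be even. There is a signed measure $\sigma$ on the $m\times(T-k)$ matrices of rank at most $k$, of total variation at most $T^{Ck^2}$, with the following property. Let $[V\ V_\perp]$ be orthogonal, with $V\in\RR^{T\times k}$. Let $\tilde E_Z$ denote integration over $Z=Z^0V^T+Z^1V_\perp^T$, with $Z^0$ Gaussian and $Z^1$ distributed according to $\sigma$. Let $E_Z$ denote expectation over Gaussian $Z$. If $B\in\RR^{d\times m}$ is Gaussian and independent of $F$, then for every $X\in\RR^{d\times T}$,
\[
E\Big\|(E_Z-\tilde E_Z)F\binom{Z}{BZ+X}\Big\|_\infty\le T^{Ck^2}\delta(F).
\]
\end{lemma}

{\bf Proof:} Put $n=T-k$ and $a=(k-R)/2$. For symmetric $P\in\RR^{R\times R}$ let $\psi_0(P)\propto\det(P)^{(n-R)/2}e^{-\tr P/2}$, normalized so that $\psi_0(A^TA)$ is a probability density on $\RR^{R\times R}$. Under this density, $AA^T$ has the Wishart law $\mathcal W$ with $n$ degrees of freedom.

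Let $\mathcal D$ be the constant coefficient differential operator with $\mathcal De^{-\tr\Theta P}=\det(\Theta)e^{-\tr\Theta P}$ for symmetric $\Theta$, and set $\psi=\pi^{-aR}\mathcal D^a\psi_0$. Then
\begin{equation}\label{marginal}
\int_{\RR^{2a\times R}}\psi(P+A^TA)\,dA=\psi_0(P).
\end{equation}
With $e^{-\tr\Theta P}$ in place of $\psi_0$, this is a Gaussian integral. Differentiating in $\Theta$ at $I/2$ extends it to polynomial multiples of $e^{-\tr P/2}$, and so to $\psi_0$.

Let $\nu_1$ be the law of $M=(YY^T)^{1/2}O_1$, with $Y\in\RR^{k\times n}$ Gaussian and $O_1$ uniform orthogonal. Let $\nu_2$ be the signed law of $M=AO_2^T$, with density $\psi(A^TA)$ on $\RR^{k\times R}$ and $O_2$ a uniform $k\times R$ frame. For any $k\times R$ frame $U$, the law of $U^TM$ under either measure is invariant under right rotations. By (\ref{marginal}), its Gram matrix has law $\mathcal W$ in both cases. The two laws therefore agree, and $\nu_1-\nu_2$ is null.

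Each differentiation of $\psi_0$, or of an entry of $P^{-1}$, produces a polynomial in the entries of $P^{-1}$. Since $\mathcal D^a$ has order $aR\le k^2/2$,
\[
|\psi(P)|\le n^{Ck^2}(1+\tr P^{-1})^{aR}\psi_0(P).
\]
The map $A\mapsto A^TA$ sends $\psi_0(A^TA)\,dA$ on $\RR^{k\times R}$ to $c'\det(P)^a\,d\mathcal W(P)$. Here $c'=\pi^{aR}\Gamma_R(R/2)/\Gamma_R(k/2)\le\pi^{aR}$, with $\Gamma_R$ the multivariate gamma function. Under $\mathcal W$, $\tr P$ is $\chi^2_{nR}$, and each diagonal entry of $P^{-1}$ is the inverse of a $\chi^2_{n-R+1}$ variable. As $n\ge8k^2$, the Cauchy--Schwarz inequality gives $[\nu_1]+[\nu_2]\le T^{Ck^2}$.

If $O$ is a uniform $n\times k$ frame, then $MO^T$ is Gaussian under $\nu_1$ and has rank at most $R$ under $\nu_2$. Let $\sigma$ be the product measure that gives the latter law to each of the 32 blocks of $k$ rows of $Z^1$. Change the blocks one at a time. With $B$, $O$ and the rest of $Z$ fixed, the argument of $F$ has the form $X_0+UA'M(V_\perp O)^T$, where $U$ is a frame and $|A'|_{op}\le1+|B|_{op}$. The image of $\nu_1-\nu_2$ under $M\mapsto A'M$ is null, and its norm $[\cdot]$ is at most $(1+|B|_{op})^{k^2+1}T^{Ck^2}$. Apply the definition of $\delta(F)$ and integrate over the fixed variables. \QED

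\subsubsection{Masking by a Matrix Product}

In this part $B\in\RR^{k\times16k}$ and $Z\in\RR^{16k\times k}$. In either space, $\Omega$ is the unit ball and $\mathcal G$ is the Gaussian measure. Let $\varepsilon=e^{-t}$ and let $K$ be a number of bits, with
\begin{equation}\label{range}
t\ge C_0k^2\ln k,\qquad K\le Rkt/2.
\end{equation}
The letter $\Lambda$ denotes quantities bounded by $(kt)^{Ck^2}$. We take $C_0$ so large that each of them is at most $\varepsilon^{-1/40}$. Put $\Gamma=4k+\sqrt{2t}$, so that $\mathcal G(\Gamma\Omega)\ge1-\varepsilon$.

A probability measure $\alpha$ on $\{|B|\le2\}$ is \emph{spread} if
\[
\alpha(B_0+D\Omega)\le2|\det D|^{12k}\quad\text{for all }B_0\text{ and all }D\in\RR^{k\times k}\text{ with }|D|_{op}\le1.
\]
For measures on $Z$, use the sets $Z_0+\Omega D$. The first lemma below is a continuous analogue of density restoration \cite{gpw}. The second uses the Fourier method of projection and slicing theorems \cite{mattila}.

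\begin{lemma}\label{zoom}
Let $A\subset\Gamma\Omega$ satisfy $\mathcal G(A)\ge\varepsilon2^{-K}$. There are $B_0$, a symmetric matrix $0\prec D\preceq I$ with at most $R/2$ eigenvalues below $\varepsilon^{1/3}$, and an absolutely continuous spread measure $\alpha$ on $\Omega$, such that $B_0+DB\in A$ for $\alpha$-almost every $B$. The transposed statement holds for $Z$.
\end{lemma}

{\bf Proof:} Consider $\mathcal G(A\cap(B_0+D\Omega))|\det D|^{-12k}$ for invertible $D$ with $|D|_{op}\le1$. This quantity is at most $|\det D|^{4k}$. Covering $\Gamma\Omega$ by unit balls shows that its supremum is at least $\mathcal G(A)/\Lambda$. Choose $B_0,D$ attaining at least half the supremum. By polar decomposition, $D$ may be taken symmetric and positive definite.

Let $\alpha$ be the normalized restriction of $\mathcal G$ to this set, in the coordinates $D^{-1}(\,\cdot-B_0)$. Comparison with the matrices $DD'$ shows that $\alpha$ is spread. Moreover, $(\det D)^{4k}\ge\varepsilon^22^{-K}$. If $i$ eigenvalues are below $\varepsilon^{1/3}$, then $4ikt/3\le2t+K$, and (\ref{range}) gives $i\le R/2$. \QED

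\begin{lemma}\label{smooth}
For every spread measure $\alpha$ on $B$ there is a function $\mathcal N\ge0$ with $\int\mathcal N\,d\mathcal G\le\Lambda$ such that, whenever $\mathcal N(z)<\infty$:

a) the image of $\alpha$ under $B\mapsto Bz$ has a density bounded by $\mathcal N(z)$;

b) for every signed $\mu$ with $|\mu|\le\alpha$, every spread $\beta$ on $Z$, and every $0\prec D\preceq I$, the image of $\mu\otimes\beta$ under $(B,Z)\mapsto B(z+ZD)$ has a density $f$ satisfying
\[
|f(Y+\Delta)-f(Y)|\le\mathcal N(z)|\Delta D^{-1}|.
\]
\end{lemma}

{\bf Proof:} For a matrix $\Xi$ with $k$ rows, define a seminorm on complex measures by
\[
\|\mu\|_\Xi^2=\iint e^{-|(B-B')^T\Xi|^2/2}\,d\mu(B)\,d\bar\mu(B').
\]
For square $\Xi$, this equals $E|\int e^{i\langle\Xi,BZ\rangle}d\mu|^2$ with $Z$ Gaussian. Also, $|\mu|\le\mu'$ implies $\|\mu\|_\Xi\le\|\mu'\|_\Xi$. Write $d(\Xi)=\det(I+\Xi\Xi^T)$.

With $D'=(I+\Xi\Xi^T)^{-1/2}$, we have $|(B-B')^T\Xi|^2\ge|D'^{-1}(B-B')|^2-16$ on the support of $\alpha$. Tile the variable $D'^{-1}(B-B')$ by cubes of diameter one and apply spreadness to each cube. This gives
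\begin{equation}\label{energy}
\|\alpha\|_\Xi^2\le\Lambda\,d(\Xi)^{-6k}.
\end{equation}
With $\Theta,\Xi$ ranging over $\RR^{k\times k}$, define
\[
\mathcal N(z)=\int\Big|\int e^{i\langle\Theta,Bz\rangle}d\alpha\Big|d\Theta+\Lambda\iint|\Xi|\,d(\Xi)^k\,\|e^{i\langle\Theta,Bz\rangle}\alpha\|_\Xi\,d\Theta\,d\Xi.
\]
For Gaussian $z$, $E\|e^{i\langle\Theta,Bz\rangle}\alpha\|_\Xi^2=\|\alpha\|_X^2$, where $X=[\Xi\ \Theta]$. By (\ref{energy}), the second term has mean at most $\Lambda\int d(X)^{-(4k-1)/2}dX$. Integrating one column at a time, the last integral equals
\[
\prod_{i=2k}^{4k-1}\int_{\RR^k}(1+|x|^2)^{-i/2}dx\le\pi^{2k^2}.
\]
The first term is bounded in the same way, and gives a) by Fourier inversion.

For b), consider the variable $X=BzD^{-1}+BZ$, where $|BZ|\le4$. In the unit ball about any $X_0$, its signed law is unchanged if $\mu$ is replaced by its restriction $\mu_0$ to $\{|BzD^{-1}-X_0|\le5\}$. We have $|\mu_0|\le Cw\alpha$, where $w(B)=\exp(-|BzD^{-1}-X_0|^2/2)$. The Fourier representation of $w$ and Minkowski's inequality give
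\begin{equation}\label{slice}
\|w\alpha\|_\Xi\le(\det D)^k\int\|e^{i\langle\Theta,Bz\rangle}\alpha\|_\Xi\,d\Theta.
\end{equation}

Let $\chi(\Xi)$ be the Fourier transform of the law of $X$ under $\mu_0\otimes\beta$. Put $Z'=Z+O(I+\Xi^T\Xi)^{-1/2}$, with $Z\sim\beta$ and $O$ independent and uniform on $\Omega/2$. For fixed $B$, replacing $Z$ by $Z'$ multiplies $Ee^{i\langle\Xi,BZ\rangle}$ by a real number that is at least $\cos1>1/2$. Hence
\[
\chi(\Xi)=E\int e^{i\langle\Xi,BZ'\rangle}d\mu_1(B)\quad\text{for some }\mu_1\text{ with }|\mu_1|\le2|\mu_0|.
\]
Since $\beta$ is spread, the density of $Z'$ is at most $\Lambda d(\Xi)^{8k-6k}$. As $|Z'|\le3$, a bound of the same form holds relative to $\mathcal G$. By the Cauchy--Schwarz inequality, $|\chi(\Xi)|\le\Lambda d(\Xi)^k\|w\alpha\|_\Xi$.

Fourier inversion and (\ref{slice}) show that the density of $X$ has Lipschitz constant at most $(\det D)^k\mathcal N(z)$ near every $X_0$, and hence everywhere. This density is $(\det D)^kf(XD)$, which proves b). \QED

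\begin{lemma}\label{mask}
Assume (\ref{range}). Let $g(Z,Y)$ be a measurable kernel with at most $2^K$ rows and at most $2^K$ columns. If $\nu$ is null, $[\nu]\le1$, and $B,Z$ are independent and Gaussian, then
\[
E_B\Big\|\int E_Z\,g(Z,BZ+\varepsilon M)\,d\nu(M)\Big\|_\infty\le3\varepsilon^{1/20}.
\]
\end{lemma}

{\bf Proof:} \emph{Part 1.} Fix a row $(g_j)$ of $g$. Let $A$ be the set of $B\in\Gamma\Omega$ for which the corresponding absolute row sum exceeds $\varepsilon^{1/20}$. All row sums are at most one, so by a union bound it suffices to prove $\mathcal G(A)<\varepsilon2^{-K}$.

Suppose otherwise, and take $B_0,D_1,\alpha$ from Lemma~\ref{zoom}. Put $M'=\varepsilon D_1^{-1}M$ and $g_j'(Z,Y)=g_j(Z,B_0Z+D_1Y)$. Absorbing the signs of the entries into measures $\alpha_j$ with $|\alpha_j|\le\alpha$, we obtain
\[
\sum_j\iint E_Z\,g_j'(Z,BZ+M')\,d\nu(M)\,d\alpha_j(B)>\varepsilon^{1/20}.
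\]
Convolve $\alpha$ and all $\alpha_j$ with the same smooth probability density of sufficiently small support. This preserves spreadness and domination. It also preserves the inequality, by convergence in total variation.

For $Z$ of full rank, let $f_j(Z,\cdot)$ be the continuous density of $BZ$ under $\alpha_j$, and put
\[
\varphi_j(Z,Y)=\int f_j(Z,Y-M')\,d\nu(M).
\]
Since $(g_j')$ is a probability vector,
\begin{equation}\label{contra}
E_Z\int\max_j|\varphi_j(Z,Y)|\,dY>\varepsilon^{1/20}.
\end{equation}
The inner integral is at most one, because $|\alpha_j|\le\alpha$.

Call $Z$ \emph{good} if it has full rank, $|Z|\le\Gamma$ and $\mathcal N(Z)\le\varepsilon^{-1/10}$. The other $Z$ contribute at most $\Lambda\varepsilon^{1/10}$ to (\ref{contra}). Define
\[
\omega(Y)=\int(1+|M|)\,\mathbf 1\{|Y-M'|\le2\Gamma+|M|\}\,d|\nu|(M).
\]
Then $\int\omega\le\Lambda$. For good $Z$, Lemma~\ref{smooth}a) gives $|\varphi_j(Z,Y)|\le\varepsilon^{-1/10}\omega(Y)$.

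\emph{Part 2.} We claim that, for each $j$, each $Y$ and each sign, the set
\[
A'=\{Z\text{ good}:\ \pm\varphi_j(Z,Y)>\varepsilon^{1/10}\omega(Y)\}
\]
has Gaussian measure less than $\varepsilon2^{-K}$. If not, Lemma~\ref{zoom} gives $z,D_2$ and a spread measure $\beta$ with $z+ZD_2\in A'$ almost surely. Translating $\beta$ by a vector of norm at most one, we may assume that $z\in A'$.

The continuous function $f(\cdot)=\int f_j(z+ZD_2,\cdot)\,d\beta(Z)$ is supported on the ball of radius $2\Gamma$. It satisfies Lemma~\ref{smooth}b) with $\mathcal N(z)\le\varepsilon^{-1/10}$. Let $J_i$ project onto the eigenspaces of $D_i$ with eigenvalues at least $\varepsilon^{1/3}$, and put $M''=\varepsilon D_1^{-1}(M-J_1MJ_2)$. Then
\[
|M'-M''|\le|M|,\qquad|(M'-M'')D_2^{-1}|\le\varepsilon^{1/3}|M|.
\]
By (\ref{null}), $\int f(Y-M'')\,d\nu=0$. Consequently
\[
\Big|\int\varphi_j(z+ZD_2,Y)\,d\beta\Big|\le\int|f(Y-M')-f(Y-M'')|\,d|\nu|\le\varepsilon^{1/3-1/10}\omega(Y).
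\]
This contradicts the definition of $A'$ and proves the claim.

A union bound over $j$ and the two signs now shows that good $Z$ contribute at most $(\varepsilon^{1/10}+2\varepsilon^{9/10})\int\omega$ to (\ref{contra}). The left side of (\ref{contra}) is thus at most $\Lambda\varepsilon^{1/10}<\varepsilon^{1/20}$, a contradiction. \QED

\subsection{Proofs of the Bounds}

Theorem~\ref{upper} treats the two algorithms, and Theorem~\ref{lower} treats arbitrary protocols. Theorem~\ref{main} combines them.

\begin{theorem}\label{upper}
Let (A1) and (A2) hold, and let $1\le L\le\sqrt p$. Tree-GTD2 and Path-GTD2 satisfy (A3) with
\[
W\le C(p+p^2/L^3)\qquad\text{and}\qquad W\le C(p+p^2/L^2),
\]
respectively. Each uses at most $b^{CL}$ agents and achieves $\|\hat\theta-\theta^*\|\le1/b$ with probability at least $0.9$.
\end{theorem}

{\bf Proof:} \emph{Part 1: accuracy.} The mean of $n_0$ independent copies of a Hilbert space vector of norm at most $a$ deviates from its expectation by more than $\eta$ with probability at most $2\exp(-n_0\eta^2/(8a^2))$ \cite{pinelis}. By (A2), we can choose $n_0=b^{O(1)}$ so that a batch is inaccurate with probability at most $e^{-b}$. With probability at least $0.9$, all batches are accurate and the conclusion of Lemma~\ref{partition} holds.

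By Lemma~\ref{elim}c), the partition from Lemma~\ref{partition} passes. A partition having a block of condition number greater than $2^{\tau+2}$ fails at its first such block. Thus Lemma~\ref{elim} applies to every block of the selected partition. From (\ref{ldl}),
\[
\|\Solve(v)-H^{-1}v\|\le b^3\eta\|v\|_*.
\]
Let $\bar G=H^{-1/2}GH^{-1/2}$ and $x=H^{1/2}(\theta-\theta^*)$. By (A2), the singular values of $\bar G$ lie in $[1/b,2b^2]$, and $\|\theta^*\|\le b^3$. One step of (\ref{gtd}) has the form
\[
x\leftarrow(I-(4b^4)^{-1}\bar G^T\bar G)x+e,\qquad|e|\le b^{O(1)}\eta(1+|x|),
\]
where the exponent does not depend on $\eta$. The linear map has norm at most $1-1/(4b^6)$. For a sufficiently small $\eta=b^{-C}$, we obtain $|x|\le1/b$ after $b^7$ steps.

\emph{Part 2: message length.} The number of operations, and hence of agents, was bounded before Lemma~\ref{elim}. A partial sum of $P_j$ occupies
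\[
\lceil p/L\rceil^2(\tau+C\log b)+O(b)=O(p^2b/L^3)
\]
bits. A message contains at most one such matrix in Tree-GTD2, and at most $2L$ in Path-GTD2.

The vectors on the recursion stack occupy only $O(p)$ words in total. To see this, note that a call at level $j$ inherits one vector and creates another, supported on the first $j$ blocks. It passes one of them down. The other is suspended with its first $j-1$ blocks empty. A suspended new vector therefore occupies block $j$ only. A suspended inherited vector occupies blocks $j,\dots,i$, where $i$ is the level at which it was created. Intervals of the second kind overlap only at their endpoints, so each block is stored $O(1)$ times.

The outer loops need $O(1)$ further vectors. Finally, the bit length of an exact fixed point representation of the stored vectors increases by at most $b^{O(1)}$ per operation, so exponents of $O(b)$ bits suffice. \QED

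\begin{theorem}\label{lower}
Let $b\ge p^3$, let $2\le L\le p^{1/3}$ be an integer, and let $W\le cp^2/L^3$. Then $N^*(p,b,W)\ge2^{L-1}$. This holds, for any $\gamma$, already for on-policy problems with independent states, rewards $\pm1$, and a value function within $2^{-b/2}$ of a linear function of the features.
\end{theorem}

{\bf Proof:} \emph{Part 1: the problem.} Let $R$ be the largest even integer with $1024RL\le p-1$, and recall that $k=32R$ and $m=32k$. Put $\varepsilon=2^{-b/(4L)}$. Draw independent Gaussian matrices $B_\ell$ of size $(1+(\ell-1)m)\times m$, for $\ell=1,\dots,L$. They specify the problem. To generate a state, draw a uniform sign $y$ and fresh Gaussian vectors $z_\ell\in\RR^m$, and set
\begin{equation}\label{nest}
x^{(0)}=y,\qquad x^{(\ell)}=\binom{z_\ell}{B_\ell z_\ell+\varepsilon x^{(\ell-1)}}.
\end{equation}
Nested subspaces at geometrically separated scales also underlie the oracle construction of \cite{blanchard}.

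Pad $x^{(L)}$ with independent standard normal entries to a vector $x\in\RR^p$. Then $x=A\zeta$, where $\zeta$ collects $y$ and the normal variables. With probability $1-o(1)$, all $|B_\ell|_{op}\le p$. In that case $|A|_{op}\le2p$ and $|A^{-1}|_{op}\le(3p/\varepsilon)^L\le2^{b/3}$.

Condition $\zeta$ on $|\zeta|^2\le9p$, which fails with probability at most $e^{-p}$. Let $\phi$ be $x/p^2$ rounded toward zero to a multiple of $2^{-b}$. The state is $(\phi,y)$, successive states are independent, the reward is $y$, and $\rho=1$.

We have $p^2A^{-1}\phi=\zeta+\zeta'$ with $|\zeta'|\le2^{-b/2}$, and the second moment of $\zeta+\zeta'$ lies between $I/2$ and $2I$. By symmetry $E\phi=0$, so $G=-H$. Thus (A1) and (A2) hold. The value of a state is $y$, which is within $2^{-b/2}$ of a linear function of $\phi$. Since $\theta^*$ is the least squares solution, $E(\phi^T\theta^*-y)^2\le2^{-b}$.

Suppose that a protocol with $N<2^{L-1}$ agents succeeds. Add a new root, which sees fresh features $\phi$ but not their reward, and outputs the sign of $\phi^T\hat\theta$. By Markov's inequality it guesses that reward with probability at least $\frac23\cdot\frac{15}{16}-o(1)$. Drop the conditions on $B_\ell$ and $\zeta$, extending the agents' rules arbitrarily. The success probability, averaged over the $B_\ell$, is still at least $0.6$. We shall show that it is $1/2+o(1)$.

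Fix the shared randomness. Let $T=2^L+2p^2$, and arrange the vectors $x^{(\ell)}$ of all observed states, together with unused ones, as the $T$ columns of a matrix $X^{(\ell)}$. Fix the row vector $\mathbf y$ of all signs, and include the observed rewards in the agents' rules. Rounding and padding can be included in these rules as well. The rules are then defined for arbitrary real inputs.

\emph{Part 2: splitting the tree.} A \emph{piece} is a subtree with at most one proper subtree removed. The removed subtree is its \emph{hole}. Given its data, a piece defines a kernel from the message entering through the hole, if there is one, to the message it sends. This kernel has at most $2^K$ rows and columns, where $K=Wb$.

As in formula balancing \cite{brent}, a piece with $n\ge2$ agents splits into at most two single agents and five pieces of size at most $n/2$. If there is no hole, remove the deepest agent with more than $n/2$ descendants, itself included. This leaves at most three such pieces. If there is a hole, remove the deepest such agent on the path to the hole, counting descendants within the piece. This leaves at most two small pieces and one subtree without a hole, which is split as before.

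Evaluate the parts from the leaves upward, carrying along the messages not yet used. The kernel of the piece becomes a product of at most seven kernels. Up to reordering of coordinates, each has the form $F\otimes I$, with $F$ the kernel of one part. Note that $\delta(F\otimes I)=\delta(F)$.

For $0\le\ell\le L-1$, regard these kernels as functions of $X^{(L-\ell)}$. That is, apply the outer $\ell$ steps of (\ref{nest}) and average over their vectors $z$, keeping their matrices $B$ random. Let $\delta_\ell$ be the largest defect of a piece with at most $2^\ell$ agents. A single agent reads at most two columns, so it has defect zero at every level. In particular, $\delta_0=0$.

\emph{Part 3: one more layer.} We claim that
\begin{equation}\label{step}
\delta_{\ell+1}\le T^{Ck^2}(\delta_\ell+\varepsilon^{1/20}),\qquad0\le\ell\le L-2.
\end{equation}
The parts of a piece read disjoint columns. With $B=B_{L-\ell}$, the kernel of a piece of size at most $2^{\ell+1}$ can therefore be written as
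\[
\prod_{i=1}^7E_{Z_i}F_i\binom{Z_i}{BZ_i+\varepsilon X}.
\]
Here the $Z_i$ are independent Gaussian $m\times T$ matrices, $\delta(F_i)\le\delta_\ell$, and $B$ is independent of the $F_i$.

Fix $X_0,U,V,\nu$ as in the definition of the defect, and put $X=X_0+UMV^T$. By Lemma~\ref{lowrank}, replacing every $E_{Z_i}$ by $\tilde E_{Z_i}$ costs at most $T^{Ck^2}\delta_\ell$ in expected norm, for each $M$. Now fix the functions $F_i$ and the seven matrices $Z_i^1$, each of rank at most $k$.

Make an orthogonal change of variables from $(Z_i^0)$ to $Z_+=7^{-1/2}\sum_iZ_i^0$ and six other independent Gaussian matrices. Fix those six. The columns of all the fixed matrices span a subspace $\mathcal V\subset\RR^m$ of dimension at most $13k$. The product depends on $(B,Z_+,M)$ only through
\[
B|_{\mathcal V},\qquad Z_+,\qquad BZ_++\sqrt7\,\varepsilon UM.
\]
Choose an $m\times16k$ frame $O$ orthogonal to $\mathcal V$, and put $B'=U^TBO$ and $Z'=O^TZ_+$. Condition on $B-UB'O^T$ and $Z_+-OZ'$. The matrices $B',Z'$ remain independent and Gaussian, and the product becomes a kernel
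\[
g(Z',B'Z'+\sqrt7\,\varepsilon M).
\]

For $t=\ln(1/(\sqrt7\varepsilon))$ we have $t\ge b/(8L)$. The first condition in (\ref{range}) follows from $b\ge p^3$. The second follows from $W\le2R^2/L$, which holds for small $c$. Apply Lemma~\ref{mask} and integrate over the fixed variables, whose total variation is at most $T^{Ck^2}$. This proves (\ref{step}).

\emph{Part 4: the last layer.} The kernel $F$ of the entire tree, as a function of $X^{(1)}$, has defect at most $T^{CLk^2}\varepsilon^{1/20}$. We compare its mean at the two inputs
\[
\binom{Z}{B_1Z+\varepsilon\mathbf y}\qquad\text{and}\qquad\binom{Z}{B_1Z}.
\]
Apply Lemma~\ref{lowrank} to both, taking $\mathbf y^T/\sqrt T$ as the first column of $V$. Fix $Z^0$ and $Z^1$, and condition on the restriction of $B_1$ to the span of all their columns except the first column $z$ of $Z^0$. This span has dimension at most $2k$.

The only remaining variable is $B_1z$. It is conditionally normal, with standard deviation $a$ equal to the distance from $z$ to the span. The two inputs differ by a shift of $\varepsilon\sqrt T$ in this variable, so their laws differ by at most $\varepsilon\sqrt T/a$ in total variation. Since $a^2$ is chi-square with at least $30k$ degrees of freedom, $E\{1/a\}\le1$. Altogether, the two output laws differ by at most
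\[
T^{CLk^2}2^{-b/(80L)}=o(1),
\]
because $L^2k^2\log T=O(p^{7/3})$ and $b\ge p^3$.

This bound is uniform in $\mathbf y$. With the second input, the output does not depend on the sign that the new root must guess. Averaging over $\mathbf y$ gives success probability $1/2+o(1)$, contradicting Part 1. \QED

\begin{theorem}\label{main}
For $b\ge p^3$ and $Cp\le W\le cp^2$,
\[
c\,(p^2/W)^{1/3}\ \le\ \log N^*(p,b,W)\ \le\ C\,(p^2/W)^{1/3}\log b.
\]
\end{theorem}

{\bf Proof:} Take $L$ to be a small constant multiple of $(p^2/W)^{1/3}$ in Theorem~\ref{lower}, and a large constant multiple in Theorem~\ref{upper}. \QED

\section{Discussion}

\subsection{Consensus Schemes and Memory}

Consider $N_0\le cp$ agents that each retain $O(p)$ words between time steps, including messages in transit, and otherwise communicate without restriction. This covers all the algorithms of \cite{sbs} implemented with $O(b)$-bit numbers, with any traces, step sizes and graphs. On the problems of Theorem~\ref{lower}, a path can simulate this network by carrying all memories and current observations in $O(N_0p)$ words. For $b\ge p^3$, the network must therefore observe at least $\exp(c(p/N_0)^{1/3})$ states in total.

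In the other direction, Path-GTD2 needs $b^{O(\sqrt{p/N_0})}$ independent transitions with the same total working memory, where the fixed matrix $Q$ is regarded as part of the program. For polynomial $b$, a single learner with $O(p)$ words thus needs only $\exp\tilde O(\sqrt p)$ transitions. On ill conditioned problems, pooling memory reduces the exponent of the sample complexity. This benefit of collaboration is different from the reduction of variance studied in \cite{sbs}.

\subsection{Network Design}

For polynomial $b\ge p^3$, Theorem~\ref{main} shows that a tree with polynomially many agents needs messages of $\Omega(p^2/\log^3p)$ words. The matrix transmitted by LSTD is therefore nearly as short as possible.

The conclusion changes if every agent may send to two others. LSTD on $b^{O(1)}$ observations can be computed by a Boolean circuit of size $b^{O(1)}$ with fan-in and fan-out two. Assigning gates to agents gives a network of that size with $O(p)$-word messages. Restricting the network to a tree thus raises the number of agents from polynomial to $\exp\tilde\Theta(p^{1/3})$.

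\subsection{Limitations}

The lower bound uses word length at least $p^3$ and correspondingly large condition numbers. It does not settle the conjecture of \cite{ssv}, which concerns condition numbers polynomial in $p$. The bounds in Theorem~\ref{main} differ by a factor $\log b$. When the tree is required to be a path, we locate the exponent of $p^2/W$ only between $1/3$ and $1/2$. The algorithms are designed to attain the exponent, and their constants are too large for practical use.

\section{Conclusion}

We have shown that off-policy linear value function approximation on a tree with $W$-word messages has sample complexity $\exp\tilde\Theta((p^2/W)^{1/3})$ for word lengths of at least $p^3$. The upper bound comes from preconditioning GTD2 in blocks limited both in dimension and in scale. The lower bound shows that each layer of a nested Gaussian mask doubles the number of agents needed. Further work could determine the exponent for paths and extend the matching bounds to short words.

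\end{document}
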